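# On Recovering Binders from Nominal Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal regular expressions with binders describe computations whose resources have properly nested scopes. An observer of such a computation sees the names of the resources, but not their scopes. We ask when a language of observed traces, given by an automaton, can be described with binders, and how deeply the binders must be nested.

We answer this question for two standard notions of freshness. Under local freshness the problem is undecidable, indeed $\Sigma^0_2$-complete, already for *deterministic automata with one register*, and the nesting depth has no computable bound. Under global freshness it is decided in polynomial time by a forbidden cycle. This identifies exactly the automata for which the missing half of the Kleene theorem of nominal Kleene algebra holds. For $n$ states and $k$ registers, depth $O(k\log 2nk)$ then suffices. Both results have consequences for learning binders from traces.

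## 1 Introduction

Xiao and Tuosto [22] learn resource-aware models in the form of nominal automata with binders. Their teacher uses words in which every allocation and deallocation is marked by a bracket. A black box does not display these brackets: it displays a *trace* of operations and names. From traces one can learn a register automaton or a session automaton [16, 2]. To obtain a model with binders, one must then solve the **scoping problem**:

> Given an automaton on traces, is its language described by a nominal regular expression with binders? If so, with what nesting depth?

**Nominal languages and scoping.** Expressions and automata with binders are due to Kurz, Suzuki and Tuosto [12, 13]. Their binders are *locally fresh*: a binder picks any name that is not currently allocated. In nominal Kleene algebra [7, 11] binders are *globally fresh*: no name is picked twice. As discussed in [22], nesting is a real restriction in comparison with orbit-finite automata [1] and bar strings [20].

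For example, under local freshness the expression
$$\langle a.a\rangle^\star\,\langle a.aa\rangle\,\langle a.a\rangle^\star$$
describes the traces in which some two adjacent names are equal. The complement has no such expression, because the scope of each name would have to overlap the scope of the next. Yet the deterministic one-register automata for the two languages differ only in their final states.

Under global freshness, Kozen, Mamouras, Petrişan and Silva [11] translate expressions into automata and show that the converse fails. Kleene theorems have been obtained by enriching the expressions, with permutations [13], unscoped binders [20] or interleaved scopes [3, 19]. Nested binding also appears in the expressions of [14], and a related register discipline in [5]. The learner of [6], like that of [22], is shown the binders. To our knowledge, the scoping problem has not been settled for either notion of freshness.

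Definability problems for *nondeterministic* register automata are often undecidable [4], because such automata can guess an error in an encoded computation [18]. Deterministic automata cannot guess, and their universality and equivalence problems are decidable. Our reduction uses the error-guessing encodings of [18], together with the classical use of computation histories for non-recursive trade-offs [8]. The new ingredient is the source of the guess. An automaton with binders must choose where to close its scopes, and a deterministic language can force these choices to spell out an error.

**Main contributions.** Section 3 treats local freshness.

- The scoping problem is $\Sigma^0_2$-complete for deterministic one-register automata, and the depth has no computable bound (Theorem 2).
- When binders are hidden, no computable choice of counterexamples bounds the number of equivalence queries computably in the size of such an automaton (Theorem 3). This addresses, for traces, the closing question of [22] about better counterexamples.

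Section 4 treats global freshness.

- A session automaton can be scoped exactly when it has no *relay cycle*. The least depth is a treedepth. It is computable, and we bound it tightly (Theorem 4).
- Learning the hidden binders costs at most one extra equivalence query per nesting level (Corollary 1).

## 2 Background

### 2.1 Nominal Languages

Fix a countably infinite set $\mathcal N$ of names, and let $\Sigma$ be a finite set of letters. A *trace* is a word over $\Sigma\cup\mathcal N$.

**Definition 1 (Automata with binders [12, 13]).** An *automaton with binders* $M$ is a nondeterministic finite automaton whose states $q$ have levels $\|q\|\in\mathbb N$. Initial and final states have level $0$. A transition from $q$ has a label in
$$\Sigma\cup\{\varepsilon,\langle\!\langle,\rangle\!\rangle\}\cup\{1,\dots,\|q\|\}.$$
The label $\langle\!\langle$ raises the level by one, $\rangle\!\rangle$ lowers it by one, and all other labels preserve it. The *depth* of $M$ is its largest level.

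A *run* follows an accepting path and maintains a stack of names. The label $\langle\!\langle$ pushes a name that is not on the stack, and $\rangle\!\rangle$ pops. These two labels and $\varepsilon$ consume no input. A letter consumes itself, and $i$ consumes the $i$-th name from the bottom of the stack. A run is *global* if it pushes no name twice.

Let $T(M)$ be the set of traces consumed by runs, and $G(M)$ the set consumed by global runs. By the Kleene theorems of [12, 13], the languages $T(M)$ are those of closed nominal regular expressions with binders, called *basic* in [13]. The languages $G(M)$ are those of the same expressions in the semantics of nominal Kleene algebra [7]. Our proofs use only the automata.

**Definition 2.** The *depth* $\operatorname{depth}(L)$ of a trace language is the least depth of an $M$ with $T(M)=L$, or $\infty$ if there is none. The language is *scoped* if its depth is finite.

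We call each push in a run a *binder*. Its *scope* lasts until the matching pop, and it *owns* the input positions consumed from its stack cell. Scopes are nested or disjoint, so the binders form a forest whose height is at most the depth of $M$. The definition of runs gives the following principle.

> **Renaming.** Changing the names pushed by the binders of a run yields another run, provided that nested binders receive different names.

### 2.2 Register and Session Automata

A *deterministic one-register automaton* (1-DRA) [10] has a finite control and one register, initially empty. On a letter it changes state. On a name it tests equality with the register. The state and the outcome determine the next state, and whether the name overwrites the register. These are deterministic orbit-finite automata [1] whose states hold at most one name.

A *session automaton* $\mathcal A$ with $k\ge1$ registers [2] is a nondeterministic finite automaton over $\Sigma\cup\{\mathsf{new}_r,\mathsf{use}_r\mid 1\le r\le k\}$. The label $\mathsf{new}_r$ consumes a name that has not occurred before and stores it in register $r$. The label $\mathsf{use}_r$ consumes the content of $r$. We write $G(\mathcal A)$ for the accepted traces.

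We assume that every state lies on an accepting path, and that on these paths each $\mathsf{use}_r$ is preceded by some $\mathsf{new}_r$. These automata correspond to the closed bar automata of [20]. Equivalence of session automata is decidable [2].

### 2.3 Treedepth

Two nodes of a rooted forest are *comparable* if one is an ancestor of the other. The *height* of the forest is the largest number of nodes on a branch. The *treedepth* of a graph is the least height of a forest on its vertices in which adjacent vertices are comparable. The next fact is standard [17].

**Lemma 1.** *Let $v_1,\dots,v_p$ be distinct nodes of a forest, each comparable with the next. Then more than $\log_2p$ of them lie on one branch.*

*Proof.* Take a $v_j$ nearest to a root. Moving along the sequence in either direction shows that $v_j$ is an ancestor of all the others. One side of $v_j$ contains at least $\lfloor p/2\rfloor$ nodes, so induction gives $\lfloor\log_2p\rfloor+1$ nodes on a branch. ∎

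## 3 Scoping under Local Freshness

### 3.1 Preliminaries

We describe automata with binders by *stack programs*. A stack program has a nondeterministic finite control and a bounded stack of names, which need not be distinct. It can push an arbitrary name, pop, compare two cells, and consume a letter or the name in a cell. In particular, it can read the next name by pushing a guess and consuming it.

**Lemma 2.** *The language of a stack program with $d$ cells has depth at most $d$.*

*Proof.* Store only the lowest copy of each name, and record in the finite control which cells are copies of which. Each push either copies a stored name or pushes a name that is not on the stack. The control resolves all comparisons. Empty the stack before accepting. ∎

Our source of undecidability is a one-dimensional form of tiling.

**Definition 3 (Shift systems).** A *shift system* $S$ consists of a finite set $\Lambda$ of labels, a subset $I\subseteq\Lambda$ of *inner* labels, a regular language $R\subseteq I^+(\Lambda\setminus I)^+$, and a relation $V\subseteq\Lambda\times\Lambda$.

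Let $\ell=\ell_1\cdots\ell_n\in R$ have $h$ inner labels, and let $m\ge1$. The pair $(\ell,m)$ is a *solution* if $h+m\le n$ and $(\ell_i,\ell_{i+m})\in V$ for all $i\le h$. Its *width* is $\min(m,h)$. Let $W(S)$ be the supremum of the widths of solutions, or $0$ if there are none.

Write $D_e\subseteq\mathbb N$ for the set of inputs on which the $e$-th Turing machine halts.

**Lemma 3.** *From $e$ one can compute a shift system $S_e$ such that $W(S_e)=0$ if $D_e$ is empty, $W(S_e)<\infty$ if $D_e$ is finite, and $W(S_e)\ge z$ for every $z\in D_e$.*

*Proof.* Construct a deterministic linear bounded automaton that accepts exactly the halting computation histories of machine $e$ on unary inputs. It accepts one word for each $z\in D_e$, of length at least $z$. We may assume that its initial state is not halting.

Write each configuration as a row with two end markers, attaching the state to the scanned cell. The *neighbourhood* of a cell is its symbol together with the adjacent symbols in its row. In a non-halting configuration, the neighbourhood determines the next symbol of the cell.

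Let $R$ consist of the sequences of rows $C_0\cdots C_t$, of arbitrary lengths, in which $C_0$ is initial, $C_t$ is accepting and no earlier row is halting. A cell of $C_j$ is labelled by its neighbourhood, its *class* $\min(j,2)$, and a bit saying whether $j<t$. The labels with $j<t$ are inner. The language $R$ is regular. Let $V$ relate an inner label of class $j$ to the labels of class $\min(j+1,2)$ whose central symbol is the prescribed next symbol.

In a solution, position $1+m$ is a left marker of class $1$, so $m=|C_0|$. Suppose that $j<t$ and that $C_j$ occupies positions $jm+1,\dots,(j+1)m$. Then the next $m$ positions spell the successor of $C_j$, markers included, so they form $C_{j+1}$. Hence $\ell$ is an accepting computation, and the width is its row length. Conversely, every accepting computation is a solution. ∎

### 3.2 Blocks and Frames

A *block* is a word $a_1\cdots a_p$ of names. Its *links* are the pairs of adjacent positions. From left to right, we give the links the seven colours
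$$*,\ 0,\ 1,\ \varphi,\ \alpha,\ \beta,\ \gamma$$
in cyclic order. A link is *tied* if its two names are equal. A block with no tied link is *blank*. Otherwise, the *colour of the block* is the colour of its first tied link.

A block is *marked* if it has a colour other than $*$. Thus a block is *unmarked* if it is blank or has colour $*$.

**Lemma 4.** *For each colour $c$, a stack program with $8$ spare cells can verify either of the properties "the block has colour $c$" and "the block is blank or has colour $c$". It restores the stack afterwards.*

*Proof.* The links of colour $c$ cut the block into segments of at most seven names. The program reads a segment onto the stack, checks that adjacent names differ, and pops it.

At the end of one segment it may instead read the next name and check that this link is tied. It then pops what it has pushed, and reads the rest of the block one name at a time without checks. Making this step compulsory verifies the first property. Making it optional verifies the second. ∎

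So a program can read a long blank block, but it must tolerate some colour of its own choosing. We build a language that audits these choices.

**Definition 4 (Frames).** Fix a shift system $S$ and let $\Sigma=\Lambda\uplus\{\#\}$. A *frame* is a trace
$$u_0\ \#\ u_1\,\ell_1x_1\ u_2\,\ell_2x_2\ \cdots\ u_n\,\ell_nx_n\ u_{n+1}$$
where $\ell_1\cdots\ell_n\in R$, the $x_i$ are names and the $u_i$ are blocks. This decomposition is unique. Let $h$ be the number of inner labels. Let $\operatorname{nxt}(i)$ be the least $j>i$ with $x_j=x_i$, if there is one.

Each marked block of a frame either *passes* or *fails*.

- A marked $u_0$ passes iff one of $u_1,\dots,u_h$ is unmarked, or the word of their colours contains $\varphi$, contains the factor $\alpha\beta$, or equals $\gamma^h$.
- For a marked $u_i$ with $1\le i\le h$, put $j=\operatorname{nxt}(i)$ and apply this table.

| Colour of $u_i$ | Rule |
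|---|---|
| $\varphi$ | passes iff $j$ is undefined or $(\ell_i,\ell_j)\notin V$ |
| $\alpha$ | fails iff $j$ is defined, $j<n$, and $u_{j+2}$ has colour $1$ |
| $\beta$ | fails iff $j$ is defined and $u_{j+1}$ is marked with a colour other than $1$ |
| $\gamma$ | passes iff $j$ is defined |

- Every other marked block passes.

**Definition 5.** The language $L_S$ consists of the frames in which either all blocks are blank, or some block is marked and the first marked block passes.

The rules never distinguish a blank block from a block of colour $*$. Tolerating $*$ is therefore harmless in a frame with a marked block. In an all-blank frame it is fatal, because a frame with a single $*$ and no marked block lies outside $L_S$.

**Lemma 5.** *From $S$ one can compute a 1-DRA accepting $L_S$.*

*Proof.* The finite control checks that the input is a frame. The automaton finds the colour of a block by keeping the previous name in its register. It does so until it meets a marked block. If it meets none, it accepts iff all blocks were blank.

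If the first marked block is $u_0$, the automaton continues to compute colours and checks a regular condition on them.

If the first marked block is $u_i$ with $1\le i\le h$, the automaton remembers its colour and $\ell_i$, and stores $x_i$. It compares $x_i$ with the later $x_j$, ignoring all blocks. Once it has found $j=\operatorname{nxt}(i)$, the register is free to compute the colour of $u_{j+1}$ or $u_{j+2}$. This decides the rule. If $i>h$, there is no rule to check. ∎

### 3.3 From Width to Depth

**Theorem 1.** *For every shift system $S$,*
$$W(S)\ \le\ \operatorname{depth}(L_S)\ \le\ W(S)+10.$$

*Proof of the upper bound.* Assume that $W=W(S)$ is finite. We give two stack programs whose languages have union $L_S$.

The first program accepts the frames of $L_S$ that have a marked block. It follows the automaton of Lemma 5. Whenever it must evaluate a block, it guesses one of seven outcomes: a colour other than $*$, or "unmarked". These outcomes partition the blocks, and they determine all the rules. Lemma 4 verifies each of them, since "unmarked" means "blank or of colour $*$". The search for $\operatorname{nxt}(i)$ takes two cells and evaluates no block. So eight cells suffice.

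The second program will accept every all-blank frame, and only frames of $L_S$. Given the labels $\ell$ and names $x$ of a frame, a *plan* is a sequence $t_0,\dots,t_{n+1}$ of colours other than $*$ such that all blocks pass when each $u_i$ has colour $t_i$.

By inspection of the rules, a passing block still passes when other blocks are made blank. This gives:

$(\dagger)$ If $t$ is a plan and each $u_i$ is blank or has colour $t_i$, then the frame is in $L_S$.

We use plans of three kinds. All colours not mentioned are $0$.

- **(a)** For some $i\le h$, either $\operatorname{nxt}(i)$ is undefined or $(\ell_i,\ell_{\operatorname{nxt}(i)})\notin V$. Put $t_i=\varphi$.
- **(b)** For some $i<h$, both $j=\operatorname{nxt}(i)$ and $j'=\operatorname{nxt}(i+1)$ are defined, and $j'\ne j+1$. Put $t_i=\alpha$, $t_{i+1}=\beta$ and $t_{j'+1}=1$. These three indices are distinct. Block $u_i$ passes because $j+2\neq j'+1$, and $u_{i+1}$ passes because $t_{j'+1}=1$.
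- **(c)** The map $\operatorname{nxt}$ is defined on $1,\dots,h$, and $x_1,\dots,x_h$ contain at most $W$ distinct names. Put $t_1=\dots=t_h=\gamma$.

In each case $u_0$ also passes, so $t$ is a plan.

One of the three cases always applies. If (a) and (b) do not, then there is an $m$ with $\operatorname{nxt}(i)=i+m$ for all $i\le h$, and $(\ell,m)$ is a solution. Then $x_1,\dots,x_h$ contain at most $\min(m,h)\le W$ distinct names, so (c) applies.

The second program guesses the case and begins by pushing guessed names: $x_i$ in case (a), $x_i$ and $x_{i+1}$ in case (b), and the names among $x_1,\dots,x_h$ in case (c). It compares every $x_j$ with these names. The condition of the case, and the corresponding plan, are regular properties of the labels and the comparison results. So the control can guess the plan as it goes and verify it.

Using Lemma 4, the program checks that each $u_j$ is blank or has colour $t_j$. It accepts all all-blank frames, and by $(\dagger)$ it accepts only frames of $L_S$. It uses at most $\max(2,W)+8$ cells. Lemma 2 completes the proof. ∎

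*Proof of the lower bound.* Let $T(M)=L_S$, where $M$ has depth $d$, and let $(\ell,m)$ be a solution. We show that $d\ge\min(m,h)$.

Choose names with $x_i=x_j$ iff $i\equiv j\pmod m$. Then $\operatorname{nxt}(i)=i+m$ for $i\le h$. Complete these data to a frame $w$ in which every block has length $2^d$ and consists of names that occur only once in $w$. All blocks are blank, so $w\in L_S$. Fix a run of $M$ on $w$.

The positions of a block are owned by distinct binders, and these binders own nothing else. By Lemma 1, each block $u_i$ has a link whose two binders have disjoint scopes, since otherwise more than $d$ binders would be nested. Choose one such link in each $u_i$, and let $t_i$ be its colour.

Let $J\subseteq\{0,\dots,n+1\}$. For each $i\in J$, give both binders of the chosen link of $u_i$ one common name that is used nowhere else in the run. By renaming, this is a run on a frame $w_J$. In $w_J$, block $u_i$ has colour $t_i$ if $i\in J$ and is blank otherwise, while $\ell$ and $x$ are unchanged. Thus
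$$w_J\in L_S\qquad\text{for every }J.$$

Taking $J=\{i\}$ shows that $t_i\ne *$. Taking all indices shows that $t_1\cdots t_h$ contains $\varphi$, contains $\alpha\beta$, or equals $\gamma^h$. We exclude the first two possibilities.

- Suppose that $t_i=\varphi$ with $1\le i\le h$. Since $(\ell,m)$ is a solution, $u_i$ fails in $w_{\{i\}}$. This is a contradiction.
- Suppose that $t_it_{i+1}=\alpha\beta$ with $1\le i<h$. The rules for $u_i$ and $u_{i+1}$ inspect the same block $u_s$, where $s=i+m+2\le n+1$. If $t_s=1$, then $u_i$ fails in $w_{\{i,s\}}$. Otherwise $u_{i+1}$ fails in $w_{\{i+1,s\}}$. Either way the first marked block fails, a contradiction.

Hence $t_1=\dots=t_h=\gamma$.

Now let $i\le\min(m,h)$, and consider the binder that owns $x_i$. We claim that it also owns some $x_j$ with $j>h$. If not, the last position it owns is some $x_{i'}$ with $i'\le h$. In the run on $w_{\{i'\}}$, give this binder an unused name. In the resulting frame $\operatorname{nxt}(i')$ is undefined, so the only marked block $u_{i'}$ fails. But this frame belongs to $T(M)$ by renaming. This contradiction proves the claim.

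The binders of $x_1,\dots,x_{\min(m,h)}$ are therefore all on the stack when $\ell_{h+1}$ is consumed. They are distinct because their names are. So $d\ge\min(m,h)$. ∎

### 3.4 Undecidability and Learning

**Theorem 2.** *For deterministic one-register automata:*

1. *Deciding whether the language is scoped is $\Sigma^0_2$-complete.*
2. *For each fixed $d\ge10$, it is undecidable whether the language has depth at most $d$, even under the promise that it is scoped.*
3. *No computable function of the size of the automaton bounds the depth of the scoped languages.*

*Proof.* (1) A language $L$ is scoped iff there is an $M$ such that $T(M)$ and $L$ agree on every trace. Membership in $T(M)$ is decidable, because a run needs only the names of the trace and as many others as the depth of $M$. So the problem is in $\Sigma^0_2$. By Lemma 3 and Theorem 1, $L_{S_e}$ is scoped iff $D_e$ is finite. Finiteness of $D_e$ is $\Sigma^0_2$-complete [21], and Lemma 5 makes the reduction effective.

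(2) Given a Turing machine, compute $e$ such that $D_e=\{d+1\}$ if the machine halts and $D_e=\emptyset$ otherwise. The language $L_{S_e}$ is scoped in both cases. Its depth exceeds $d$ in the first case and is at most $10$ in the second.

(3) Instead let $D_e$ contain just the running time of the machine, if it halts. A computable bound on the depth would bound this running time, and so decide halting. ∎

**Remark.** Two letters suffice. Coding the letters by binary words of equal length preserves acceptance by a 1-DRA. It also preserves depth, since coding and decoding take place in the finite control.

Now consider the dialogue of [22] with the brackets hidden. The teacher holds a 1-DRA $\mathcal A$ with language $L$. A membership query reveals whether a trace is in $L$, and whether it is a prefix of a trace in $L$. An equivalence query asks whether $T(M)=L$ for an automaton with binders $M$. A *strategy* is an algorithm that, given $\mathcal A$, the dialogue so far and $M$, returns a counterexample whenever one exists.

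**Theorem 3.** *For every learning algorithm, every strategy and every computable function $f$, there is a 1-DRA $\mathcal A$ with a scoped language on which none of the first $f(|\mathcal A|)$ equivalence queries succeeds.*

*Proof.* By the recursion theorem [21], there is an $e$ such that $D_e$ is enumerated by the following procedure. Compute the automaton $\mathcal A$ for $L_{S_e}$ and simulate the learner. Answer membership queries from $\mathcal A$, which is possible because emptiness of register automata is decidable [10]. At each of the first $f(|\mathcal A|)$ equivalence queries $M$, first enumerate the depth of $M$ plus one. Then run the strategy and pass its result to the learner.

The set $D_e$ is finite, so $L_{S_e}$ is scoped. By Lemma 3 and Theorem 1, its depth exceeds the depth of each of these hypotheses. Each hypothesis is therefore wrong, and each call to the strategy returns a counterexample. Hence the simulated dialogue is the real one. ∎

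The obstacle lies in the form of the hypotheses. With orbit-finite automata as hypotheses, the same languages are learned with a number of equivalence queries polynomial in $|\mathcal A|$ [16].

## 4 The Scoping Algorithm for Global Freshness

The lower bound of Theorem 1 gives two binders the same name, which a global run cannot do. Under global freshness each trace has an intrinsic depth, and the problem becomes tractable.

The *lifetime* of a name in a trace $w$ is the interval from its first occurrence to its last. The *conflict graph* of $w$ joins two names if their lifetimes intersect. Let $\operatorname{td}(w)$ be its treedepth. A similar connection between nested restrictions and long paths is known for the $\pi$-calculus [15].

Fix a session automaton $\mathcal A$ with $n$ states and $k$ registers.

**Lemma 6.** *If $M$ has depth at most $d$, then $\operatorname{td}(w)\le d$ for all $w\in G(M)$. Moreover, for each $d$ one can compute an automaton with binders $\mathcal A_d$, of depth at most $d$, such that*
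$$G(\mathcal A_d)=\{w\in G(\mathcal A)\mid \operatorname{td}(w)\le d\}.$$

*Proof.* In a global run, each name of $w$ has a single binder, whose scope contains its lifetime. Conflicting names therefore have nested binders. This proves the first claim.

Conversely, every $w$ with $\operatorname{td}(w)\le d$ can be bracketed with depth at most $d$. The lifetimes in one connected component cover an interval, and different components cover disjoint intervals. Around the interval of a component, bind the root of an optimal tree for that component. Deleting this root lowers the treedepth, so we can continue recursively inside the interval.

The automaton $\mathcal A_d$ guesses a bracketing of depth at most $d$ while simulating $\mathcal A$. Its control records which cells have already been consumed, and a partial map from registers to cells. The first consumption of a cell must match a transition $\mathsf{new}_r$, after which $r$ points to that cell. A later consumption must match $\mathsf{use}_r$ for a register $r$ pointing to the cell. Popping a cell erases any pointer to it.

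In a global run, a name is new exactly when its cell is first consumed, and a popped name never returns. So the simulation is exact. ∎

It remains to decide whether $\operatorname{td}$ is bounded on $G(\mathcal A)$.

**Definition 6 (Relays).** A *relay of length $p$* in $w$ is a scattered subword
$$a_1\ a_2a_1\ a_3a_2\ \cdots\ a_pa_{p-1}$$
in which the leftmost displayed occurrence of each name $a_j$ is its first occurrence in $w$.

The *relay graph* of $\mathcal A$ has vertices $(q,r)$ and $(q,r,s)$, for states $q$ and registers $r\ne s$. A transition from $q$ to $q'$ with label $\sigma$ gives the following edges.

| Edge | Condition |
|---|---|
| $(q,r)\to(q',r)$ | $\sigma\ne\mathsf{new}_r$ |
| $(q,r)\to(q',r,s)$, an *opening* | $\sigma=\mathsf{new}_s$ |
| $(q,r,s)\to(q',r,s)$ | $\sigma\notin\{\mathsf{new}_r,\mathsf{new}_s\}$ |
| $(q,r,s)\to(q',s)$, a *handover* | $\sigma=\mathsf{use}_r$ |

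A *relay cycle* is a closed walk that contains a handover.

**Lemma 7.** *If $\mathcal A$ has a relay cycle, then its traces contain relays of every length. Otherwise, all relays in its traces have length at most $nk+2$.*

*Proof.* Start a relay cycle at a vertex $(q,r)$, repeat it, and extend the underlying path of $\mathcal A$ to an accepting path. Openings and handovers alternate along the walk. Let $a_j$ be the name consumed by the $j$-th opening. Its register is not overwritten before the $(j+1)$-th handover, which consumes $a_j$ again. So the $a_j$ form a relay.

Conversely, take a relay of length $p\ge3$ in an accepted trace, and a run on this trace. Let $r_j$ be the register that receives $a_j$. A name enters a register only at its first occurrence. Hence, for $j<p$, register $r_j$ is not overwritten before the second displayed $a_j$.

The part of the run from just after the first $a_1$ through the second $a_{p-2}$ thus lifts to a walk with $p-2$ handovers. If $p-2>nk$, two handovers have the same target, which gives a relay cycle. ∎

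A *gap* of a trace is a boundary between positions, or one of its two ends. A name is *alive* at a gap if it occurs on both sides. The *load* of a gap is the number of names alive there. In a trace of $\mathcal A$ every load is at most $k$, because alive names must be in registers.

The next lemma adapts the weighted splitting of Hatzel et al. [9], who bound treedepth in terms of pathwidth and the longest path. We need a bound in terms of relays, which can be much shorter than paths.

**Lemma 8.** *Let $k,P\ge1$. If all loads of $w$ are at most $k$ and all its relays have length at most $P$, then*
$$\operatorname{td}(w)\le1+(3k+1)\lambda,\qquad\text{where }\lambda=4\lceil\log_2(4kP+2)\rceil .$$

*Proof.* For a nonempty interval $X$ of positions, define:

- $\tau(X)$, the treedepth of the conflict graph on the names that occur only in $X$;
- $b(X)$, the number of names that *span* $X$, that is, occur both before and after it;
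- $\mu(X)$, the least load of a gap inside $X$, or $2k+1$ if $|X|=1$.

Neither $b$ nor $\mu$ decreases on passing to a subinterval, and $\Phi=b+\mu$ is at most $3k+1$. If a gap $z$ splits $X$ into $X_1$ and $X_2$, then deleting the names alive at $z$ gives
$$\tau(X)\le\operatorname{load}(z)-b(X)+\max(\tau(X_1),\tau(X_2)).\tag{1}$$

We prove by induction on $|X|$ that
$$\tau(X)\le1+\lambda\,(3k+1-\Phi(X)).$$
This is clear for $|X|=1$. Otherwise put $c=\mu(X)-b(X)\ge0$. If $c=0$, apply (1) at a gap of least load and use the induction hypothesis. So assume $c\ge1$.

*Covers.* A *cover* is an inclusion-minimal set of names, none spanning $X$, such that at every gap inside $X$ one of them is alive. Order a cover by its first occurrences $f_1<\dots<f_p$, and let $l_1,\dots,l_p$ be the last occurrences.

Minimality gives $l_j<l_{j+1}$ and $l_j<f_{j+2}$. Since no gap is left uncovered, $f_{j+1}<l_j$. So a cover is a relay, and at most two of its names are alive at any gap.

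At every gap inside $X$, at least $c$ names are alive that do not span $X$. We can therefore successively extract $\lceil c/2\rceil\le k$ disjoint covers. Call a position of $X$ an *event* if it is the first or last occurrence of a name in one of these covers. There are at most $2kP$ events.

*Splitting.* Call a gap inside $X$ *cheap* if its load is at most $b(X)+2c$. Cheap gaps exist, and they cut $X$ into *pieces*. Select the cheap gaps that border a piece containing an event, together with one arbitrary cheap gap. The selected gaps cut $X$ into at most $4kP+2$ proper subintervals $Y$. Each $Y$ is a piece or contains no event.

Applying (1) repeatedly at a median selected gap takes at most $\lambda/4$ rounds, each of cost at most $2c$. Hence
$$\tau(X)\le\lambda c/2+\max_Y\tau(Y).$$

*Progress.* If $Y$ is a piece, then $\mu(Y)>b(X)+2c=\mu(X)+c$. This also holds when $|Y|=1$, since $b(X)+2c\le2k$.

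If $Y$ contains no event, take an end of $Y$ that lies inside $X$. Each cover has a name alive there, and that name spans $Y$. So $b(Y)\ge b(X)+c/2$.

In both cases $\Phi(Y)\ge\Phi(X)+c/2$, and the induction hypothesis completes the proof. ∎

**Theorem 4.** *For a session automaton $\mathcal A$ with $n$ states and $k$ registers, the following are equivalent.*

1. *$G(\mathcal A)=G(M)$ for some automaton with binders $M$.*
2. *$D=\sup\{\operatorname{td}(w)\mid w\in G(\mathcal A)\}$ is finite.*
3. *$\mathcal A$ has no relay cycle.*

*These conditions are decidable in polynomial time. When they hold, the least depth of $M$ is $D=O(k\log2nk)$, and an $M$ of that depth is computable.*

*Proof.* Lemma 6 shows that (1) and (2) are equivalent and that the least depth is $D$. A relay of length $p$ is a path in the conflict graph, so it forces treedepth greater than $\log_2p$ by Lemma 1. With Lemma 7, this shows that (2) implies (3). Lemmas 7 and 8, with $P=nk+2$, show that (3) implies (2) and give the bound on $D$.

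The algorithm builds the relay graph, which has $nk^2$ vertices, and checks whether some handover lies on a cycle. If none does, it tests $\mathcal A_0,\mathcal A_1,\dots$ for equivalence with $\mathcal A$. These tests are effective because $\mathcal A_d$ converts to a session automaton: the first consumption of cell $i$ becomes $\mathsf{new}_i$, later ones become $\mathsf{use}_i$, and the silent moves are eliminated. ∎

The depth bound is optimal up to a constant factor for $k\ge2$ and $n>k^2$. To see this, take the trace $a_1\,a_2a_1\cdots a_pa_{p-1}\,a_p$ and replace each $a_j$ by its own group of $t$ distinct names. A session automaton with $k=2t$ registers and $n=kp+1$ states accepts exactly the renamings of this trace.

Any two consecutive groups form a clique in the conflict graph. In a forest witnessing the treedepth, apply Lemma 1 to the deepest member of each group. Some branch then contains more than $\log_2p$ entire groups. Hence
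$$D>\frac k2\log_2\frac{n-1}{k}.$$

**Corollary 1.** *Let $L=G(M)$ for some $M$, and let $D$ be the least depth of such an $M$. Every exact learner for session automata, such as that of [2], yields a learner for $L$ that sees only traces and proposes only automata with binders. It asks at most $D$ additional equivalence queries, and its final hypothesis has depth $D$.*

*Proof.* Start with $d=0$. When the given learner proposes $\mathcal H$, propose $\mathcal H_d$ instead. By Lemma 6, a counterexample $w$ with $\operatorname{td}(w)\le d$ is also a counterexample to $\mathcal H$, and we pass it on. Any other counterexample lies in $L$ and satisfies $d<\operatorname{td}(w)\le D$. In that case we set $d=\operatorname{td}(w)$ and ask again. This happens at most $D$ times, and $d$ never exceeds $D$. ∎

**Running the algorithm: an example.** The automaton for
$$(\mathsf{new}_1\,\mathsf{new}_2\,\mathsf{use}_1\,\mathsf{use}_2)^\star$$
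accepts the traces $abab\,cdcd\cdots$. Lifetimes cross, but no relay is longer than two, so there is no relay cycle. The least depth is $2$, attained by $\langle a.\langle b.abab\rangle\rangle^\star$.

Now take the automaton for
$$\mathsf{new}_1(\mathsf{new}_2\,\mathsf{use}_1\,\mathsf{new}_1\,\mathsf{use}_2)^\star,$$
with loop states $q_0,\dots,q_3$. It has the relay cycle
$$(q_0,1)\to(q_1,1,2)\to(q_2,2)\to(q_3,2,1)\to(q_0,1).$$
This is essentially the counterexample of [11]. By Theorem 4, every counterexample contains such a cycle.

## 5 Conclusions

Whether binders can be recovered from traces depends on the notion of freshness. Under global freshness, a trace determines which scopes must overlap. A single forbidden pattern then characterises the automata that can be scoped, and a learner can find the least depth with few extra queries. Under local freshness, an expression may choose which comparisons to omit. These choices can encode arbitrary computations, even when the language is deterministic and needs only one register.

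We leave two questions open. Theorem 2 does not settle whether depth at most $d$ is decidable for $1\le d\le9$. We have also not treated the weaker form of local freshness in [20], where a name may be reused as soon as it has no further occurrence.

## References

1. M. Bojańczyk, B. Klin, S. Lasota. Automata theory in nominal sets. *LMCS* 10(3), 2014.
2. B. Bollig, P. Habermehl, M. Leucker, B. Monmege. A robust class of data languages and an application to learning. *LMCS* 10(4), 2014.
3. P. Brunet, A. Silva. A Kleene theorem for nominal automata. *ICALP*, 2019.
4. L. Clemente, S. Lasota, R. Piórkowski. Determinisability of register and timed automata. arXiv:2104.03690.
5. Y. Danieli. Pumping constants for infinite alphabets. arXiv:2610.06716.
6. F. Frank, S. Milius, J. Rot, H. Urbat. Learning automata with name allocation. arXiv:2502.11947.
7. M. J. Gabbay, V. Ciancia. Freshness and name-restriction in sets of traces with names. *FoSSaCS*, 2011.
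8. J. Hartmanis. On the succinctness of different representations of languages. *SIAM J. Comput.* 9(1), 1980.
9. M. Hatzel, G. Joret, P. Micek, M. Pilipczuk, T. Ueckerdt, B. Walczak. Tight bound on treedepth in terms of pathwidth and longest path. arXiv:2302.02995.
10. M. Kaminski, N. Francez. Finite-memory automata. *TCS* 134(2), 1994.
11. D. Kozen, K. Mamouras, D. Petrişan, A. Silva. Nominal Kleene coalgebra. *ICALP*, 2015.
12. A. Kurz, T. Suzuki, E. Tuosto. On nominal regular languages with binders. *FoSSaCS*, 2012.
13. A. Kurz, T. Suzuki, E. Tuosto. Nominal regular expressions for languages over infinite alphabets. arXiv:1310.7093.
14. L. Libkin, T. Tan, D. Vrgoč. Regular expressions for data words. *JCSS* 81(7), 2015.
15. R. Meyer. On boundedness in depth in the π-calculus. *IFIP TCS*, 2008.
16. J. Moerman, M. Sammartino, A. Silva, B. Klin, M. Szynwelski. Learning nominal automata. *POPL*, 2017.
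17. J. Nešetřil, P. Ossona de Mendez. *Sparsity*. Springer, 2012.
18. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM TOCL* 5(3), 2004.
19. S. Prucker, S. Milius, L. Schröder. Nominal automata with name deallocation. arXiv:2603.24468.
20. L. Schröder, D. Kozen, S. Milius, T. Wißmann. Nominal automata with name binding. *FoSSaCS*, 2017. arXiv:1603.01455.
21. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
22. Y. Xiao, E. Tuosto. On learning nominal automata with binders. *ICE*, 2019. arXiv:1909.05974.
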